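# Screening Without Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of an $s$-sparse signal lies outside the span of a model of size $u\gg s$ chosen by exponential weighting, when nothing is assumed about the design. We find the worst case, including its constant, at every temperature other than twice the noise variance, where there is a phase transition. Best subset selection omits $8\sigma^2u\log(p/u)$. The best temperature is $4\sigma^2$, and it omits $8\sigma^2s\log(p/u)$. No temperature is minimax. By splitting the data repeatedly, we construct a rule which satisfies, on every design, an oracle inequality with leading constant one and remainder $(2+o(1))\sigma^2s\log(p/u)$. This matches the lower bound for an orthogonal design, so collinearity has no asymptotic cost, even in the constant.

## 1 Introduction

Many procedures for inference in high dimensions first reduce the covariates to a set of manageable size and then apply least-squares. Consider the model

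$$Y=\xi+\epsilon,\qquad \epsilon\sim\mathcal N_n(0_n,\sigma^2I_n),\tag{1}$$

where $\xi$ is, or is close to, a combination of $s$ columns of an $n\times p$ matrix $Z$. If a set $m$ of $u$ columns is retained, the bias of the second stage is governed by the *omitted signal*, the squared distance from $\xi$ to the span of those columns. It is usually removed by arranging that $m$ contain all of the relevant covariates, as in Fan & Lv (2008), Wasserman & Roeder (2009), and Fan, Guo & Hao (2012). This needs conditions on the design and a lower bound on the non-zero coefficients.

Law & Ritov (2019) avoid both. They place the exponential weights of Leung & Barron (2006) on all models of size $u$, computing the weights on one half of the data and the least-squares fits on the other. In their analysis, $u$ is an upper bound on $s$ which must itself be $o(\sqrt n/\log p)$, and the temperature of the weights only has to be large enough. However, a larger model should find it easier to contain the signal. This suggests a question about their weights: when $u$ is much larger than $s$, exactly how much signal is omitted, and can any other rule omit less?

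Published bounds which hold for every design concern prediction. Fitting a model of size $s$ and adding arbitrary columns omits at most $C\sigma^2s\log(ep/s)$ (cf. Birgé & Massart (2001)), which does not improve with $u$. The risk bounds of Leung & Barron (2006) and Rigollet & Tsybakov (2011), applied to models of size $u$, contain the variance $\sigma^2u$. Arias-Castro & Lounici (2012) study the support selected by exponential weights under identifiability and signal strength conditions, and Verzelen (2012) gives lower bounds for dimension reduction. The effect of the temperature has been studied for aggregating fixed functions under a random design by Lecué & Mendelson (2013) and Høgsgaard, Rebeschini & Wegel (2026).

We answer both parts of the question with exact constants. At a temperature $\alpha>2\sigma^2$, the worst-case omitted signal is asymptotically

$$\frac{\alpha^2}{\alpha-2\sigma^2}\,s\log(p/u).$$

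Below $2\sigma^2$ it is of order $u\log(p/u)$, even if $s=1$, and we find that constant too. The smallest value of the display is four times the minimax risk of an orthogonal design.

Our main result is that this factor of four can be removed on every design. The minimax risk without compatibility is therefore asymptotic to $2\sigma^2s\log(p/u)$, a counterpart of the risk $2\sigma^2s\log(p/s)$ of Donoho & Johnstone (1994) for estimating a sparse mean.

### 1.1 Organization of the paper

Section 2 defines the two rules and lists the assumptions. Section 3 gives the risk of exponential weighting, the minimax risk, and two applications. Section 4 comments on computation and Section 5 on what remains open. The proofs are collected in Section 6.1.

## 2 Model

We work in model (1) with $\sigma^2$ known. A *screening rule* is a possibly randomized function $\hat m$ of $(Z,Y)$ whose values are subsets of $\{1,\dots,p\}$ with at most $u$ elements.

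### 2.1 Notation

We write $\mathcal M_u$ for the subsets of size $u$. For a subset $m$, $Z_m$ is the corresponding sub-matrix, $r_m$ is its rank, $Q_m$ is the projection onto its column space, and $Q_m^\perp\triangleq I_n-Q_m$. The omitted signal is $\|Q_m^\perp\xi\|^2$. For $0\le s\le u\le p$ and $c\ge1$, define

$$\ell_{s,u}(c)\triangleq s\log\left(1+c\,\frac{p-u}{u-s+1}\right).$$

This is at most $s\log(2cp/u)$ when $u\ge2s$. For two sequences, $\sim$ means that their ratio tends to one.

### 2.2 Motivation and Exponential Weighting

#### 2.2.1 A single draw

For $m\in\mathcal M_u$ and $\alpha>0$, let

$$w_m(y)\triangleq\frac{\exp(-\|Q_m^\perp y\|^2/\alpha)}{\sum_{k\in\mathcal M_u}\exp(-\|Q_k^\perp y\|^2/\alpha)}.$$

The rule $\hat m_{EW}$ equals $m$ with probability $w_m(Y)$, so its risk is the expected weighted average of the omitted signals. For $\alpha=0$, it is best subset selection, with ties broken arbitrarily. For $\alpha>2\sigma^2$, we put

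$$v\triangleq\frac{\alpha}{\alpha-2\sigma^2},\qquad\kappa\triangleq\frac{\alpha-2\sigma^2}{\alpha^2}.$$

The noise in a comparison of two models grows with $u$, so pairwise comparisons will not give a bound free of $u$. Instead, we use that $\sum_k\exp(\|Q_ky\|^2/\alpha)$ is even and log-convex in $y$. If $\xi=0$ and $\alpha>2\sigma^2$, it follows that the noise is symmetric and strongly log-concave conditionally on the selected model. This controls the effect of selection for every $u$ and $Z$.

#### 2.2.2 Repeated splitting

Fix integers $2\le T\le u$ and $L\ge1$, and set

$$J\triangleq L+T-1,\qquad u_0\triangleq\lfloor u/T\rfloor,\qquad \alpha_T\triangleq\frac{2\sigma^2T}{T-1}.$$

Generate independent $\mathcal N_n(0_n,\sigma^2I_n)$ vectors $\eta_1,\dots,\eta_J$ and $\zeta_1,\dots,\zeta_L$. With $\bar\eta$ the average of the $\eta_i$, the vectors

$$Y_i\triangleq Y/\sqrt J+\eta_i-\bar\eta$$

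are independent $\mathcal N_n(\xi/\sqrt J,\sigma^2I_n)$. The split exponential weighting rule is the following.

1. Choose $l$ uniformly from $\{1,\dots,L\}$.
2. For each $j=1,\dots,T$, independently draw $m_j\in\mathcal M_{u_0}$ with probability proportional to
$$\exp\left(-\frac1{\alpha_T}\Big[\sum_{i<l}\|Q_m^\perp Y_i\|^2+\|Q_m^\perp Y_{L-1+j}\|^2+\sum_{l<i\le L}\|Q_m^\perp\zeta_i\|^2\Big]\right).$$
3. Return $\hat m_{SEW}\triangleq m_1\cup\dots\cup m_T$.

Splitting by added noise appears in Nemirovski (2000), and the random index $l$ is borrowed from progressive mixtures (Yang (2001), Catoni (2004)). The pure noise vectors $\zeta_i$ keep the number of fitted responses equal to $L$, which makes the terms of order $u$ cancel. The last $T$ copies of the data supply independent draws from one law, and the span of their union reduces the omitted signal.

### 2.3 Assumptions

The results use the following assumptions.

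**(A)** The matrix $Z$ is deterministic.

**(B)** The mean is $\xi=Z\gamma$ with $\|\gamma\|_0\le s$, where $1\le s\le u\le p$.

**(C)** The sequence $(s,u,p)$ satisfies $u/s\to\infty$ and $p/u\to\infty$, with $\sigma^2$ and $\alpha$ fixed.

**Remark 2.1.** There is no condition on the rank, the eigenvalues or the column norms of $Z$, and none on the size of the coefficients. A random design is covered by conditioning.

## 3 Theoretical Results

We compare the worst-case risk of exponential weighting with the minimax risk of the hardest design:

$$\mathcal R_\alpha\triangleq\sup_{n,Z}\ \sup_{\|\gamma\|_0\le s}\mathbb E\|Q^\perp_{\hat m_{EW}}Z\gamma\|^2,\qquad
\mathcal R_*\triangleq\sup_{n,Z}\ \inf_{\hat m}\ \sup_{\|\gamma\|_0\le s}\mathbb E\|Q^\perp_{\hat m}Z\gamma\|^2.$$

All of the asymptotic results remain true if the suprema are restricted to $n<p$.

### 3.1 Risk of Exponential Weighting

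The first result controls the omitted signal and the noise inside the selected model at the same time.

**Proposition 3.1.** *Consider the model given in (1). Assume (A), (B), and $\alpha>2\sigma^2$. For any deterministic vectors $x_m$ in the column space of $Z_m$,*

$$\mathbb E\sum_{m\in\mathcal M_u}w_m(Y)\exp\left(\kappa\|Q_m^\perp\xi\|^2+x_m^{\mathsf T}\epsilon-\frac{v\sigma^2}2\|x_m\|^2\right)\le\exp\big(\ell_{s,u}(\sqrt v)\big).$$

*In particular, $\mathcal R_\alpha\le\ell_{s,u}(\sqrt v)/\kappa$.*

Neither the constant $\kappa$ nor the restriction on $\alpha$ can be improved.

**Theorem 3.2.** *Assume (C).*

1. *If $0\le\alpha<2\sigma^2$, then*
$$\mathcal R_\alpha\sim\left(\sqrt{2\sigma^2}+\sqrt{2\sigma^2-\alpha}\right)^2u\log(p/u).$$
2. *If $\alpha=2\sigma^2$, then $\mathcal R_\alpha/(s\log(p/u))\to\infty$.*
3. *If $\alpha>2\sigma^2$, then*
$$\mathcal R_\alpha\sim\frac{\alpha^2}{\alpha-2\sigma^2}\,s\log(p/u).$$

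**Remark 3.3.** The constant in the third case is minimized at $\alpha=4\sigma^2$, which is the temperature that Leung & Barron (2006) obtain from unbiased risk estimation. There the risk is asymptotic to $8\sigma^2s\log(p/u)$. The risk of best subset selection is asymptotically $u/s$ times as large.

### 3.2 The Minimax Risk

The next result is non-asymptotic and does not require $\xi$ to be sparse.

**Theorem 3.4.** *Consider the model given in (1) and assume (A). For every $\xi\in\mathbb R^n$,*

$$\mathbb E\|Q^\perp_{\hat m_{SEW}}\xi\|^2\le\min_{|S|\le u_0}\left\{\|Q_S^\perp\xi\|^2+2\sigma^2\,\frac T{T-1}\,\frac{L+T-1}L\;\ell_{|S|,u_0}\big(T^{L/2}\big)\right\}.$$

If $|S|\le u/(2T)$, then $u_0-|S|+1\ge u/(2T)$, and so

$$\ell_{|S|,u_0}(T^{L/2})\le|S|\log\big(3T^{1+L/2}p/u\big).\tag{2}$$

Taking $T$ large and $L=T^2$ gives a rule that does not use the sparsity.

**Corollary 3.4.1.** *For every $\delta>0$, there are $T$, $L$, and $C$ depending only on $\delta$ such that, for all $Z$, $\xi$, and $T\le u\le p$,*

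$$\mathbb E\|Q^\perp_{\hat m_{SEW}}\xi\|^2\le\min_{|S|\le u/C}\left\{\|Q_S^\perp\xi\|^2+(2+\delta)\sigma^2|S|\log(Cp/u)\right\}.$$

The constant two is optimal.

**Theorem 3.5.** *Assume (C). Then*

$$\mathcal R_*\sim2\sigma^2s\log(p/u).$$

*The upper bound is attained on every design by $\hat m_{SEW}$, with $T$ and $L$ not depending on $Z$. The lower bound holds for $Z=(I_n,0)$ whenever $p/2\le n\le p$.*

Thus an orthogonal design is asymptotically least favorable, and a single draw at any fixed temperature loses a factor of at least four in the worst case.

### 3.3 Applications

We first consider inference after selection, without a data-split. Suppose that each $Z_m$, $m\in\mathcal M_u$, has full column rank. Let $\hat\gamma_m$ be the least-squares estimator in model $m$, let $\gamma_m\triangleq\mathbb E\hat\gamma_m$ be the target of Berk, Brown, Buja, Zhang & Zhao (2013), and let $\mathrm{se}_{m,j}$ be the standard deviation of $\hat\gamma_{m,j}$.

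**Corollary 3.6.** *Under the assumptions of Proposition 3.1, with probability at least $1-\delta$, the model $m=\hat m_{EW}$ satisfies*

$$\max_{j\in m}\frac{|\hat\gamma_{m,j}-\gamma_{m,j}|}{\mathrm{se}_{m,j}}\le\sqrt{2v\left(\ell_{s,u}(\sqrt v)+\log(2u/\delta)\right)}.$$

For comparison, the design-free multiplier that covers every selection rule on $\mathcal M_u$, with no sparsity assumed of $\xi$, is of order $\sqrt{u\log(ep/u)}$ (cf. Bachoc, Blanchard & Neuvial (2018)).

Next, we return to the setting of Law & Ritov (2019). The rows of $Z$ are independent $\mathcal N_p(0_p,\Sigma)$ for an arbitrary $\Sigma$, and the weights $\tilde w_m$ are computed on an independent copy $(\tilde Z,\tilde Y)$. After a correction for degrees of freedom, their estimator of $\sigma_\xi^2\triangleq\gamma^{\mathsf T}\Sigma\gamma$ is

$$\hat\sigma_\xi^2\triangleq\frac{\|Y\|^2}n-\sum_{m\in\mathcal M_u}\tilde w_m\frac{\|Q_m^\perp Y\|^2}{n-r_m}.$$

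**Corollary 3.7.** *Assume (B), with $\sigma_\xi^2>0$, $\sigma^2$, and $\alpha>2\sigma^2$ fixed. If $u\ge2s$, $u\log(ep/u)=o(n)$, and $s\log(ep/u)=o(\sqrt n)$, then*

$$\sqrt n\,(\hat\sigma_\xi^2-\sigma_\xi^2)\xrightarrow{\mathcal L}\mathcal N\left(0,\,2\sigma_\xi^4+4\sigma_\xi^2\sigma^2\right).$$

This is the limit that they obtain when $u\log p=o(\sqrt n)$. Here $u$ may be nearly as large as $n$, so a tight upper bound on $s$ is not needed.

## 4 Implementation

Each $m_j$ is drawn from exponential weights whose criterion is a sum of $L$ residual sums of squares. The Metropolis–Hastings approach of Rigollet & Tsybakov (2011) and Law & Ritov (2019) can therefore be applied, with one projection per step shared by all $L$ responses. Our results concern exact draws. We make no claim about mixing times and report no simulations.

## 5 Discussions

When the working model is much larger than the true one, the temperature decides whether the omitted signal scales with $s$ or with $u$. Above $2\sigma^2$, the remaining loss in the constant comes from using a single draw, and repeated splitting removes it.

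Three matters are left open. We have not found the order of $\mathcal R_\alpha$ at $\alpha=2\sigma^2$. The exact constants are established only under (C), and they may differ when $u/s$ or $p/u$ is bounded. Finally, the proofs use Gaussian errors, and $\hat m_{SEW}$ uses their variance. We also note that the designs attaining Theorem 3.2 are nearly singular and carry a very strong signal; on a particular design, a single draw can do much better.

## 6 Appendix

### 6.1 Proof of Results

By rescaling, we take $\sigma=1$. Write $\lambda\triangleq\log(p/u)$ and $a\triangleq2/\alpha$, so that $v=1/(1-a)$ and $\kappa=a(1-a)/2$. Under (B), $S$ is a set of size exactly $s$ containing the support of $\gamma$.

#### 6.1.1 Proof of the Exponential Inequality

Anderson (1955) shows that $\mathbb P(\Gamma+x\in K)\le\mathbb P(\Gamma\in K)$ for a centered Gaussian vector $\Gamma$, a symmetric convex set $K$, and any $x$. Integrating over level sets gives

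$$\mathbb Ef(\Gamma+x)\le\mathbb Ef(\Gamma)\tag{3}$$

for every bounded, even, log-concave $f\ge0$. By conditioning on an independent Gaussian summand, $\mathbb Ef(\Gamma)$ cannot increase when the covariance of $\Gamma$ increases in the positive semi-definite order.

Let $0<a<1$. For $\mathbf y=(y_1,\dots,y_L)$, define

$$N_m(\mathbf y)\triangleq\exp\Big(\frac a2\sum_{i=1}^L\|Q_my_i\|^2\Big),\qquad C_m\triangleq I_n+(v-1)Q_m.$$

Multiplying the standard Gaussian density by $N_m$ gives $v^{Lr_m/2}$ times the density of $L$ independent $\mathcal N_n(0_n,C_m)$ vectors, which we denote by $\Gamma_m$. Moreover, a positive combination of the $N_m$ is even, log-convex, and bounded away from zero. Hence (3) applies to its reciprocal.

**Lemma 6.1.** *Let $L=1$ and let $f\ge0$ be bounded, even, and log-concave. For every $\theta\in\mathbb R^n$,*

$$\mathbb E\big[N_m(\epsilon)f(\epsilon)e^{\theta^{\mathsf T}\epsilon}\big]\le e^{\theta^{\mathsf T}C_m\theta/2}\,\mathbb E\big[N_m(\epsilon)f(\epsilon)\big].$$

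*Proof.* Completing the square, the left side equals $v^{r_m/2}e^{\theta^{\mathsf T}C_m\theta/2}\,\mathbb Ef(\Gamma_m+C_m\theta)$. Now apply (3). $\square$

**Lemma 6.2.** *Let $|S|=s\le u$ and $W_S\triangleq\sum_{k\in\mathcal M_u,\,k\supseteq S}N_k$. If $\mathbf e$ consists of $L$ independent standard Gaussian vectors, then*

$$\sum_{m\in\mathcal M_u}\mathbb E\frac{N_m(\mathbf e)}{W_S(\mathbf e)}\le\exp\big(\ell_{s,u}(v^{L/2})\big).$$

*Proof.* For a set $m$ of any size, let

$$A_m\triangleq\mathbb E[N_m(\mathbf e)/W_S(\mathbf e)]=v^{Lr_m/2}\,\mathbb E[1/W_S(\Gamma_m)].$$

Suppose $|m\setminus k|=j$. Then $C_m\succeq C_{m\cap k}$, $r_m\le r_{m\cap k}+j$, and $N_{m\cap k}\le N_k$. Therefore,

$$A_m\le v^{Lj/2}A_{m\cap k}\le v^{Lj/2}A_k.$$

Join each $m\in\mathcal M_u$ with $|S\setminus m|=j$ to every $k$ obtained by adding $S\setminus m$ and deleting $j$ elements of $m\setminus S$. Each such $m$ has $\binom{u-s+j}j$ neighbors, and each $k\supseteq S$ in $\mathcal M_u$ has $\binom sj\binom{p-u}j$. The $A_k$ sum to one over these $k$. Summing over the edges,

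$$\sum_{m:\,|S\setminus m|=j}A_m\le v^{Lj/2}\frac{\binom sj\binom{p-u}j}{\binom{u-s+j}j}\le\binom sj\left(v^{L/2}\frac{p-u}{u-s+1}\right)^j.$$

The binomial theorem completes the proof. $\square$

*Proof of Proposition 3.1.* Let $L=1$ and $b_m\triangleq Q_m^\perp\xi$. Then

$$\|Q_m^\perp Y\|^2=\|\epsilon\|^2-\|Q_m\epsilon\|^2+2b_m^{\mathsf T}\epsilon+\|b_m\|^2,\tag{4}$$

and $b_k=0$ for $k\supseteq S$. Keeping only these $k$ in the denominator,

$$w_m(Y)\le\frac{N_m(\epsilon)}{W_S(\epsilon)}\exp\left(-ab_m^{\mathsf T}\epsilon-\frac a2\|b_m\|^2\right).$$

Apply Lemma 6.1 with $f=1/W_S$ and $\theta=x_m-ab_m$, for which $\theta^{\mathsf T}C_m\theta=v\|x_m\|^2+a^2\|b_m\|^2$. This gives

$$\mathbb E\big[w_m(Y)e^{x_m^{\mathsf T}\epsilon}\big]\le A_m\exp\left(\frac v2\|x_m\|^2-\kappa\|b_m\|^2\right).$$

Lemma 6.2 yields the first claim. The second follows from Jensen's inequality with $x_m=0$. $\square$

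#### 6.1.2 Proof of the Oracle Inequality

The main step bounds the signal omitted by $T$ independent draws in terms of the normalizing constant of the weights.

**Lemma 6.3.** *Let $a=1-1/T$ and $x\in\mathbb R^n$. Given positive numbers $\pi_m$ on a finite collection of models, define*

$$\Psi(y)\triangleq\log\sum_m\pi_me^{-a\|Q_m^\perp y\|^2/2},\qquad\omega_m(y)\triangleq\pi_me^{-a\|Q_m^\perp y\|^2/2-\Psi(y)}.$$

*If $m_1,\dots,m_T$ are independent with $\mathbb P(m_j=m)=\mathbb E\,\omega_m(x+\epsilon)$, then*

$$\mathbb E\|Q^\perp_{m_1\cup\dots\cup m_T}x\|^2\le\frac2a\,\mathbb E\big[\Psi(\epsilon)-\Psi(x+\epsilon)\big].$$

*Proof.* Note that $v=T$. Let $H\triangleq\mathbb EQ_{m_1}$ and $D\triangleq I+(T-1)H$, and write $\Delta\triangleq\mathbb E[\Psi(\epsilon)-\Psi(x+\epsilon)]$. We will show that

$$\mathbb E\|Q^\perp_{m_1\cup\dots\cup m_T}x\|^2\ \le\ x^{\mathsf T}(I-H)D^{-1}x\ \le\ \frac2a\Delta.\tag{5}$$

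The first inequality is an instance of Maurey's empirical method (cf. Pisier (1981)). Put $y\triangleq D^{-1}x$. The vector $\sum_jQ_{m_j}y$ lies in the span of the union, and $x-THy=(I-H)y$. By independence,

$$\mathbb E\Big\|x-\sum_{j=1}^TQ_{m_j}y\Big\|^2=\|(I-H)y\|^2+Ty^{\mathsf T}(H-H^2)y=y^{\mathsf T}(I-H)Dy,$$

which is the middle term of (5).

For the second inequality, let $\epsilon$ be standard Gaussian and, given $\epsilon$, draw $m$ from $\omega(x+\epsilon)$. Then $m$ has the law of $m_1$. Put $b_m\triangleq Q_m^\perp x$ and $\theta_m\triangleq z-ab_m$, where $z$ is deterministic. Lemma 6.1 with $f=1/\sum_k\pi_kN_k$ gives

$$\mathbb E\left[\frac{\omega_m(\epsilon)}{\omega_m(x+\epsilon)}e^{\theta_m^{\mathsf T}\epsilon-\theta_m^{\mathsf T}C_m\theta_m/2}\right]=\sum_k\mathbb E\left[\omega_k(\epsilon)e^{\theta_k^{\mathsf T}\epsilon-\theta_k^{\mathsf T}C_k\theta_k/2}\right]\le\sum_k\mathbb E\,\omega_k(\epsilon)=1.$$

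Moreover,

$$\log\frac{\omega_m(\epsilon)}{\omega_m(x+\epsilon)}=ab_m^{\mathsf T}\epsilon+\frac a2\|b_m\|^2+\Psi(x+\epsilon)-\Psi(\epsilon).$$

Now apply Jensen's inequality. The two terms in $b_m^{\mathsf T}\epsilon$ cancel and $\mathbb Ez^{\mathsf T}\epsilon=0$, which leaves

$$\Delta\ge\mathbb E\left[\frac a2\|b_m\|^2-\frac12\theta_m^{\mathsf T}C_m\theta_m\right]=\frac{a(1-a)}2x^{\mathsf T}(I-H)x+az^{\mathsf T}(I-H)x-\frac12z^{\mathsf T}Dz.$$

Choosing $z=aD^{-1}(I-H)x$, we obtain

$$\Delta\ge\frac a2\,x^{\mathsf T}(I-H)D^{-1}\big[(1-a)D+a(I-H)\big]x.$$

Since $(1-a)(T-1)=a$, the matrix in brackets is the identity. This proves (5). $\square$

*Proof of Theorem 3.4.* Let $a=2/\alpha_T=1-1/T$ and $x\triangleq\xi/\sqrt J$. For standard Gaussian $\mathbf e=(\epsilon_1,\dots,\epsilon_L)$ and $0\le l\le L$, define

$$F_l\triangleq\mathbb E\log\sum_{m\in\mathcal M_{u_0}}\exp\left(-\frac a2\Big[\sum_{i\le l}\|Q_m^\perp(x+\epsilon_i)\|^2+\sum_{i>l}\|Q_m^\perp\epsilon_i\|^2\Big]\right).$$

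Condition on $l$, on $Y_1,\dots,Y_{l-1}$, and on the $\zeta_i$, and absorb their contribution to the weights into $\pi_m$. The vectors $Y_L,\dots,Y_J$ are still independent $\mathcal N_n(x,I_n)$, so $m_1,\dots,m_T$ are as in Lemma 6.3. Hence,

$$\mathbb E\big[\|Q^\perp_{\hat m_{SEW}}x\|^2\,\big|\,l\big]\le\alpha_T(F_{l-1}-F_l).$$

Averaging over $l$,

$$\mathbb E\|Q^\perp_{\hat m_{SEW}}\xi\|^2\le\frac{\alpha_TJ}L(F_0-F_L).\tag{6}$$

Fix any $S$ with $|S|\le u_0$ and put $\rho\triangleq Q_S^\perp x$. Let $W\triangleq\sum_{m\in\mathcal M_{u_0}}N_m$, and define $W_S$ with $u_0$ in place of $u$. Then

$$F_0=\mathbb E\log W(\mathbf e)-aLn/2.$$

For $k\supseteq S$, we have $Q_k^\perp x=Q_k^\perp\rho$. Keeping only these models,

$$F_L\ge\mathbb E\log W_S(\rho+\epsilon_1,\dots,\rho+\epsilon_L)-\frac{aL}2\big(n+\|\rho\|^2\big).$$

The expectation on the right is a convex and even function of $\rho$, so it is smallest at zero. By Jensen's inequality and Lemma 6.2,

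$$F_0-F_L\le\frac{aL}2\|\rho\|^2+\log\mathbb E\frac{W(\mathbf e)}{W_S(\mathbf e)}\le\frac L{\alpha_TJ}\|Q_S^\perp\xi\|^2+\ell_{|S|,u_0}(T^{L/2}).$$

Substituting into (6) completes the proof. $\square$

#### 6.1.3 Proof of the Minimax Risk

*Proof of Theorem 3.5.* Take $T=\lfloor\min\{\lambda^{1/3},u/(2s)\}\rfloor$ and $L=T^2$. Under (C), $T\to\infty$ and $L\log T=o(\lambda)$. Theorem 3.4 and (2) give the upper bound.

For the lower bound, let $Z=(I_n,0)$. Let $S$ be uniform among the subsets of $\{1,\dots,n\}$ of size $s$, and let $\gamma$ equal $\mu>0$ on $S$ and zero elsewhere. If $j^*$ is a uniform element of $S$, the Bayes risk of a rule $\hat m$ is $s\mu^2\,\mathbb P(j^*\notin\hat m)$.

Let $\mathbb P_0$ be the law under which the coefficient at $j^*$ is replaced by zero. Under $\mathbb P_0$, given $S\setminus\{j^*\}$ and $\hat m$, the index $j^*$ is uniform on $n-s+1$ values. Therefore,

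$$\mathbb P_0(j^*\in\hat m)\le\frac u{n-s+1}=1-\Phi(z),$$

where $\Phi$ is the standard Gaussian distribution function and the equality defines $z$.

The likelihood ratio is $d\mathbb P/d\mathbb P_0=\exp(\mu G-\mu^2/2)$, where $G$ is the entry of $Y$ at $j^*$ and is standard Gaussian under $\mathbb P_0$. The Neyman–Pearson lemma gives $\mathbb P(j^*\notin\hat m)\ge\Phi(z-\mu)$. Since $z^2\sim2\lambda$, the choice $\mu=z-\sqrt z$ completes the proof. $\square$

#### 6.1.4 Proof of the Phase Transition

For the lower bounds, we construct designs in which many wrong models reproduce all but a prescribed part of the signal.

**Lemma 6.4.** *Let $\mu>0$, and let $1\le d\le u$ and $q\ge1$ be integers with $p-s-dq\ge u-d$. Let $g_{ij}$, for $i\le d$ and $j\le q$, be standard Gaussian, and let $\chi$ be chi-squared with $s-1$ degrees of freedom, all independent. Put $K\triangleq\binom{p-s}{u-s}$. For $\alpha>0$,*

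$$\mathcal R_\alpha\ge d\mu^2\,\mathbb E\frac A{A+K},\qquad A\triangleq\binom{p-s-dq}{u-d}e^{-\chi/\alpha}\prod_{i=1}^d\sum_{j=1}^qe^{(2\mu g_{ij}-\mu^2)/\alpha}.$$

*Moreover,*

$$\mathcal R_0\ge d\mu^2\,\mathbb P(U>0),\qquad U\triangleq\sum_{i=1}^d\Big(2\mu\max_jg_{ij}-\mu^2\Big)-\chi.$$

*Only designs with $n=2u+s-1+dq$ are needed.*

*Proof.* Partition the indices into $S$, groups $G_1,\dots,G_d$ of size $q$, and a remainder $G_0$. Call $m\in\mathcal M_u$ a *transversal* if it has one index from each of $G_1,\dots,G_d$ and $u-d$ indices from $G_0$.

Let $e_1,\dots,e_u$ be the standard basis of $\mathbb R^u$ and let $\mathbf 1$ be its sum. Put $h_j^0=e_i$ for $j\in G_i$, $i\ge1$. For $j\in G_0$, choose $h_j^0$ in the span of $e_{d+1},\dots,e_u$, so that any $u-d$ vectors among these and $e_{d+1}+\dots+e_u$ are linearly independent. If $d=u$, they are zero.

For $m\in\mathcal M_u$ disjoint from $S$, the vector $\mathbf 1$ is then in the span of $(h_j^0)_{j\in m}$ exactly when $m$ is a transversal. In that case these vectors form a basis, and the coefficients of $\mathbf 1$ on $m\setminus G_0$ equal one.

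For $\tau>0$, choose $h_j$ within distance $\tau$ of $h_j^0$ so that any $u$ vectors among $\mathbf 1$ and the $h_j$ are linearly independent. In $\mathbb R^{dq+u}$, let the $f_j$ for $j\in G_1\cup\dots\cup G_d$ be the first $dq$ basis vectors. Let the $f_j$ for $j\in G_0$ be fixed vectors in general position in the last $u$ coordinates. Put $\mu_j=\sqrt\tau$ on $G_0$ and $\mu_j=\mu$ on the other groups. For $m$ disjoint from $S$, define $c_m$ and $\nu_m$ by

$$\mathbf 1=\sum_{j\in m}c_{m,j}h_j,\qquad\nu_m\triangleq\sum_{j\in m}c_{m,j}\mu_jf_j.$$

If $m$ is a transversal, then $\nu_m\to\mu\sum_{j\in m\setminus G_0}f_j$ as $\tau\to0$. Otherwise, the distance from $\mathbf 1$ to the span of $(h^0_j)_{j\in m}$ is a positive constant which is at most $\tau\sqrt u\|c_m\|$. For small $\tau$, $\|\nu_m\|$ is at least a constant times $\sqrt\tau\|c_m\|$, so $\|\nu_m\|\to\infty$.

Choose vectors $(o_j)_{j\in S}$ that span $\mathbb R^{s-1}$ and sum to zero. In $\mathbb R^u\times\mathbb R^{s-1}\times\mathbb R^{dq+u}$, define the columns

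$$Z_j=(\mathbf 1/s,\,o_j,\,0)\quad(j\in S),\qquad Z_j=(h_j,\,0,\,t\mu_jf_j)\quad(j\notin S).$$

Let $\gamma$ equal $1/t$ on $S$ and zero elsewhere, so that $\xi=(\mathbf 1/t,0,0)$. Write $\epsilon=(\epsilon_1,\epsilon_2,\epsilon_3)$ accordingly. At $t=0$, any $u$ columns are linearly independent, so each $Q_m$ is continuous at $t=0$. As $t\to0$, there are three cases.

1. If $m\supseteq S$, then $Q_m^\perp\xi=0$ and $\lim\|Q_m^\perp Y\|^2\ge\|\epsilon_3\|^2$.
2. If $m\cap S=\emptyset$, then $\xi-Z_mc_m/t=(0,0,-\nu_m)$. Hence $\|Q_m^\perp\xi\|^2\to\|\nu_m\|^2$ and $\|Q_m^\perp Y\|^2\to\|\epsilon_2\|^2+\|\epsilon_3-\nu_m\|^2$.
3. Otherwise, $(\mathbf 1,0,0)$ is outside the limiting column space, and $\|Q_m^\perp Y\|\to\infty$.

Multiply the unnormalized weights by $e^{\|\epsilon_3\|^2/\alpha}$, and let $t\to0$ and then $\tau\to0$. The $K$ supersets of $S$ contribute at most one each. The transversals contribute $A$ in total, and each omits $d\mu^2$. All other weights vanish. If $\alpha=0$, a transversal is eventually selected on the event $U>0$. Fatou's lemma gives both claims. $\square$

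*Proof of Theorem 3.2.* The upper bound in the third case is Proposition 3.1.

For the upper bound in the first case, fix $\alpha'>2$, with corresponding constants $v'$ and $\kappa'$. Let $U_m\triangleq\|\epsilon\|^2-\|Q_m^\perp Y\|^2$, which is non-negative for the $K$ supersets of $S$. For $0<\alpha<2$,

$$w_m(Y)\le\min\{1,e^{U_m/\alpha}/K\}\le K^{-\alpha/\alpha'}e^{U_m/\alpha'}.$$

The outer inequality also holds at $\alpha=0$, since the selected model has $U_m\ge0$. By (4) and the independence of $Q_m\epsilon$ and $b_m^{\mathsf T}\epsilon$,

$$\mathbb Ee^{U_m/\alpha'}\le(v')^{u/2}e^{-\kappa'\|b_m\|^2}.$$

Multiplying by $e^{\kappa'\|b_m\|^2}$, summing over $m$, and applying Jensen's inequality,

$$\kappa'\mathcal R_\alpha\le\log\binom pu-\frac\alpha{\alpha'}\log K+\frac u2\log v'=\Big(1-\frac\alpha{\alpha'}+o(1)\Big)u\lambda.$$

Here we used $(u-s)\lambda\le\log K\le\log\binom pu\le u\lambda+u$. The resulting constant is $\alpha'(\alpha'-\alpha)/(\alpha'-2)$. At $\alpha'=2+\sqrt{2(2-\alpha)}$, it equals $(\sqrt2+\sqrt{2-\alpha})^2$.

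For the lower bounds, apply Lemma 6.4 with $q=\lfloor p/(2u)\rfloor$, so that eventually $n<p$. Each sum in $A$ is the partition function of a random energy model (Derrida (1981)). We need only the elementary estimates below.

Suppose first that $\alpha<2$. Take $d=u$ and $\mu=c\sqrt\lambda$, where $\sqrt2<c<\sqrt2+\sqrt{2-\alpha}$. The maximum of $q$ standard Gaussians has mean $(1+o(1))\sqrt{2\lambda}$ and variance at most one. Therefore,

$$U=\big(2\sqrt2c-c^2+o_{\mathbb P}(1)\big)u\lambda,\qquad2\sqrt2c-c^2>\alpha.$$

Thus $\mathbb P(U>0)\to1$. If $\alpha>0$, then $\log A\ge U/\alpha$, and so $A/K\to\infty$ in probability. Hence $\mathcal R_\alpha\ge(c^2-o(1))u\lambda$. Letting $c$ increase to its upper limit settles the first case.

Suppose now that $\alpha\ge2$, with $\kappa=0$ when $\alpha=2$. Fix any $c>0$ with $c\kappa<1$. Take

$$d=\big\lfloor s\min\{u/s,\lambda\}^{1/2}\big\rfloor,\qquad\mu^2=cs\lambda/d.$$

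Then $s=o(d)$, $d=o(u)$, $d=o(s\lambda)$, and $\mu^2=o(\lambda)$. The $i$th sum in $A$ equals $qe^{-\kappa\mu^2}V_i$, where

$$V_i\triangleq\frac1q\sum_{j=1}^qe^{a\mu g_{ij}-a^2\mu^2/2}.$$

The mean of $V_i$ is one and its variance is at most $e^{\mu^2}/q$, so $\mathbb P(V_i<1/2)\le e^{-(1-o(1))\lambda}$. By Jensen's inequality,

$$\log V_i\ge\frac{a\mu}q\sum_jg_{ij}-\frac{\mu^2}2,$$

so the negative part satisfies $\mathbb E(\log V_i)_-^2=O(\lambda^2)$. Cauchy–Schwarz now gives $\mathbb E(\log V_i)_-\le\log2+o(1)$. Hence $\sum_i\log V_i\ge-O_{\mathbb P}(d)$.

It remains to count. Eventually $q\ge p/(4u)$, and

$$\frac{\binom{p-s-dq}{u-d}}{\binom{p-s}{u-d}}\ge\Big(1-\frac{dq}{p-s-u}\Big)^u=e^{-O(d)},\qquad\frac K{\binom{p-s}{u-d}}\le\Big(\frac p{u-d}\Big)^{d-s}.$$

Combining these bounds with $\chi=O_{\mathbb P}(s)$,

$$\log(A/K)\ge(1-c\kappa)s\lambda-O_{\mathbb P}(d),$$

which tends to infinity in probability. Thus $\mathcal R_\alpha\ge(c-o(1))s\lambda$. Letting $c\uparrow1/\kappa$ settles the third case, and letting $c\to\infty$ settles the second. $\square$

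#### 6.1.5 Proof of the Applications

*Proof of Corollary 3.6.* The standardized error of the $i$th coefficient of model $m$ is $e_{m,i}^{\mathsf T}\epsilon$, for a unit vector $e_{m,i}$ in the column space of $Z_m$. Let $z>0$. Apply Proposition 3.1 with $x_m=\pm(z/v)e_{m,i}$, followed by Markov's inequality. For each sign and each $i\le u$,

$$\mathbb P\big(\pm e_{\hat m_{EW},i}^{\mathsf T}\epsilon>z\big)\le\exp\big(\ell_{s,u}(\sqrt v)-z^2/(2v)\big).$$

A union bound over the $2u$ choices completes the proof. $\square$

*Proof of Corollary 3.7.* As in Law & Ritov (2019), let $\tau_m^2$ be the conditional variance of an entry of $\xi$ given the corresponding row of $Z_m$. The rank $r_m$ is almost surely constant, and on either half of the data the omitted signal is distributed as $\tau_m^2\chi^2_{n-r_m}$.

Since $u=o(n)$ and $|\mathcal M_u|=e^{o(n)}$, a union bound shows that $\|\tilde Q_m^\perp\tilde\xi\|^2\ge n\tau_m^2/2$ for all $m$, with probability tending to one. Applying Proposition 3.1 conditionally on $\tilde Z$,

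$$\sum_m\tilde w_m\tau_m^2=O_{\mathbb P}\big(s\log(ep/u)/n\big)=o_{\mathbb P}(n^{-1/2}).$$

For a fixed $m$, the matrix $Q_m^\perp/(n-r_m)-I_n/n$ has trace zero and squared Frobenius norm $r_m/(n(n-r_m))$. Expanding $\|Q_m^\perp Y\|^2$, we obtain

$$\mathbb E\left|\frac{\|Q_m^\perp Y\|^2}{n-r_m}-\frac{\|\epsilon\|^2}n\right|\le\tau_m^2+\frac{2\tau_m}{\sqrt{n-u}}+\sqrt{\frac{2u}{n(n-u)}}.$$

The weights are independent of $(Z,Y)$, and the weighted average of the right side is $o_{\mathbb P}(n^{-1/2})$. Therefore,

$$\hat\sigma_\xi^2=\frac1n\big(\|\xi\|^2+2\xi^{\mathsf T}\epsilon\big)+o_{\mathbb P}(n^{-1/2}),$$

and the result follows from the Central Limit Theorem. $\square$
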